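# Value Balancing: A Primal-Dual Algorithm that Tunes Its Step Size Ratio from the Optimal Value, with a Matching Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linesearch removes the Lipschitz constants from the input of a primal-dual algorithm, but it leaves the ratio of the two step sizes to the user. The best ratio depends on the unknown distances $R$ and $S$ from the starting point to a primal and a dual solution. We show that the optimal value can replace this information. Our algorithm compares two model values with a fixed level, moves the variables that pass the comparison, and enlarges their step sizes.

Suppose that a saddle point exists, that the coupling term has a locally Lipschitz gradient, and that the optimal value is known to within $\varepsilon/8$. Then two runs of the algorithm reach a restricted primal-dual gap $\varepsilon$ in $O((L_{xx}R^2+L_{xy}RS+L_{yy}S^2)/\varepsilon)$ iterations plus an additive logarithm. This is the bound of the best fixed ratio, and neither the distances nor the constants are inputs. If the primal function is strongly convex and the coupling is affine in the dual variable, the unchanged algorithm attains the accelerated primal complexity up to logarithmic factors.

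We also determine what the value is worth. Consider bilinear problems with $\|K\|\le L$, with $S/R\in[1/\rho,\rho]$, and with the value known to within $\delta$. For small $\varepsilon$ and unrestricted dimension, the optimal worst-case number of queries before a deterministic method first visits an $\varepsilon$-accurate point is
$$\Theta\Big(\frac{LRS}{\varepsilon}\Big(1+\min\Big\{\frac{\delta}{\varepsilon},\log\rho\Big\}\Big)\Big).$$
In particular, without information on the value, a grid search over the ratio is optimal in this model.

**Keywords:** primal-dual algorithm; step size ratio; linesearch; optimal value; oracle complexity

**MSC Classification:** 49M29, 65K10, 65Y20, 90C25

## 1 Introduction

This paper concerns the saddle-point problem
$$\min_{x\in\mathbb R^q}\max_{y\in\mathbb R^p}\ \mathcal L(x,y):=g(x)+\Phi(x,y)-f^*(y),\tag{1}$$
where $g$ and $f^*$ are proper closed convex functions and $\Phi$ is differentiable and convex-concave. The choice $\Phi(x,y)=\langle Kx,y\rangle$ gives the bilinear problems of imaging and linear programming. The choice $\Phi(x,y)=h(x)+\langle H(x),y\rangle$ gives convex programs with nonlinear constraints.

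A primal-dual algorithm for (1) has a primal step size $\tau$ and a dual step size $\sigma=\beta\tau$. Suppose that a saddle point lies within distance $R$ of the initial $x_0$ and within distance $S$ of the initial $y_0$. For a fixed ratio $\beta$, the standard bound on the gap after $N$ iterations is
$$\frac{(L_{xx}+\sqrt\beta\,L_{xy}+\beta L_{yy})(R^2+S^2/\beta)}{2N},\tag{2}$$
where $L_{xx},L_{xy},L_{yy}$ are the block Lipschitz constants of $\nabla\Phi$. Put
$$T(R,S):=L_{xx}R^2+L_{xy}RS+L_{yy}S^2.\tag{3}$$
The bound (2) is at least $T(R,S)/(2N)$ for every $\beta$, and it equals $T(R,S)/N$ at $\beta=(S/R)^2$. We call $T(R,S)/\varepsilon$ the *tuned complexity*.

Attaining it requires a good guess of $S/R$. Already in the bilinear case, missing $S/R$ by a factor $\rho$ inflates (2) by a factor of order $\rho$.

### 1.1 Notation

All norms are Euclidean or spectral, and $B(z,r)$ is the closed ball with center $z$ and radius $r$. We write $X=\operatorname{dom}g$, $Y=\operatorname{dom}f^*$ and
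$$\operatorname{Prox}_{\tau g}(x)=\arg\min_u\Big\{g(u)+\frac{1}{2\tau}\|u-x\|^2\Big\}.$$
The $k$-th coordinate vector is $e_k$, and $x^{(k)}=\langle x,e_k\rangle$.

### 1.2 Related Work

Bounds of the form (2) go back to the extragradient and mirror-prox methods [11, 12] and to Chambolle and Pock [3]. Unknown Lipschitz constants are handled by linesearch in [4, 5] and without linesearch in [6]. Chang, Yang and Zhang [2] combine a linesearch with a convex combination of past iterates, and Liu, Liu and Li [1] use two convex combinations. In these analyses, the scaling between the primal and the dual steps is an input.

In practice the ratio is adjusted during the run. Common rules balance the primal and dual residuals [7, 8], balance the distances traveled [9], or estimate the observed convergence rate [10]. The convergence results for such rules restrict how fast the ratio may change. We are not aware of a proof that any of them attains the tuned complexity.

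The use of the optimal value to select a step size is due to Polyak [14]. Our switch between two kinds of steps is reminiscent of his method for constrained problems [13]. For convex programs with a known value, the Polyak minorant method [15] and its accelerated version [16] need no further parameters. They project onto the linearized constraints in every iteration, which is a stronger operation than the proximal steps used here. Level-set methods [17] minimize the infeasibility over a sublevel set of the objective. These works are the closest in spirit to our algorithm, but they do not treat a general coupling term through its partial gradients.

Lower bounds of order $1/N$ for bilinear problems with known radii are due to Nemirovsky [18] and to Ouyang and Xu [19]. We build on their idea of a resisting oracle. Measuring the cost of unknown parameters against a tuned method follows Carmon and Hinder [20], who study stochastic convex minimization.

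### 1.3 Motivation and Contributions

The aim of [1] is to reconcile the parameters that theory permits with those that work well in computation. The ratio $\beta$ is left out of this reconciliation. It is constant in the general convergence theorems of [1]. In the quadratically constrained experiments there, it is multiplied by $0.8$ or $1.25$ according to the residuals. The same experiments use a precomputed optimal value, but only to decide when to stop.

This suggests two questions. Can a multiplicative rule for $\beta$ provably attain the tuned complexity? And how much does knowledge of the optimal value help? We answer both.

1. We propose a single-loop algorithm that updates $\beta$ by comparing values instead of residuals. Assume that a saddle point exists, that $\nabla\Phi$ is locally Lipschitz, and that the optimal value is known to within $\varepsilon/8$. Then two runs attain the tuned complexity, up to a constant factor and an additive logarithm (Theorem 1 and Corollary 1). The count includes all rejected linesearch trials. Only the Lipschitz constants on $B(x_0,4R)\times B(y_0,4S)$ enter.

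2. If $g$ is strongly convex and $\Phi$ is affine in $y$, the same algorithm reaches primal accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ iterations up to logarithmic factors (Theorem 2). It needs a level of order $\varepsilon$ above the optimal value, but not the modulus of strong convexity.

3. For bilinear problems and deterministic methods, we find the minimax number of queries until an accurate point is first visited (Theorem 3). The result holds in unrestricted dimension and for small $\varepsilon$. If the value is known to within $\delta$ and $S/R\in[1/\rho,\rho]$, the tuned complexity is multiplied by a factor of exact order $1+\min\{\delta/\varepsilon,\log\rho\}$. Thus one can try a grid of ratios, or a grid of levels with our algorithm, and nothing beats the better of the two by more than a constant.

### 1.4 Organization

Section 2 gives the assumptions and the properties of one trial step. Section 3 presents the algorithm and its complexity, and Section 4 treats the strongly convex case. Section 5 determines the exact cost of tuning for bilinear problems. Section 6 concludes.

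## 2 Assumptions and Preliminaries

**Assumption 1.** Problem (1) has a saddle point. We denote the optimal value by $v^*$.

**Assumption 2.** The function $\Phi$ is differentiable on an open set containing $X\times Y$. On $X\times Y$ it is convex in $x$ and concave in $y$. For all bounded sets $U\subset X$ and $V\subset Y$ there are $L_{xx},L_{yy}\ge0$ and $L_{xy}>0$ such that, for $x,x'\in U$ and $y,y'\in V$,
$$\begin{aligned}
\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|&\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')\|&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.
\end{aligned}\tag{4}$$

**Assumption 3.** The proximal operators of $g$ and $f^*$, the gradient of $\Phi$, and the values of all three functions can be computed.

These assumptions are close to those of [1]. There the second line of (4) is imposed only for $x=x'$, and values of $g$ and $f^*$ are not used.

Fix $(x_0,y_0)\in X\times Y$. We call radii $R,S>0$ *admissible* if $B(x_0,R)\times B(y_0,S)$ contains a saddle point $(x^*,y^*)$. Define
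$$P_S(x)=\sup_{v\in Y\cap B(y_0,S)}\mathcal L(x,v),\qquad Q_R(y)=\inf_{u\in X\cap B(x_0,R)}\mathcal L(u,y),$$
and the restricted gap
$$G_{R,S}(x,y)=P_S(x)-Q_R(y).$$
For admissible radii, $P_S(x)\ge\mathcal L(x,y^*)\ge v^*\ge\mathcal L(x^*,y)\ge Q_R(y)$. Hence $G_{R,S}$ dominates the measure $\mathcal L(x,y^*)-\mathcal L(x^*,y)$ used in [1, 2].

A *trial* at $(x,y)\in X\times Y$ with step sizes $\tau,\sigma>0$ computes the extragradient points
$$\begin{aligned}
\tilde x&=\operatorname{Prox}_{\tau g}\big(x-\tau\nabla_x\Phi(x,y)\big),&
\tilde y&=\operatorname{Prox}_{\sigma f^*}\big(y+\sigma\nabla_y\Phi(x,y)\big),\\
x^+&=\operatorname{Prox}_{\tau g}\big(x-\tau\nabla_x\Phi(\tilde x,\tilde y)\big),&
y^+&=\operatorname{Prox}_{\sigma f^*}\big(y+\sigma\nabla_y\Phi(\tilde x,\tilde y)\big),
\end{aligned}\tag{5}$$
and the two *model values*
$$\begin{aligned}
c^x&=\mathcal L(\tilde x,\tilde y)+g(x^+)-g(\tilde x)+\langle\nabla_x\Phi(\tilde x,\tilde y),x^+-\tilde x\rangle+\tfrac1{2\tau}\|x^+-x\|^2,\\
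c^y&=\mathcal L(\tilde x,\tilde y)-f^*(y^+)+f^*(\tilde y)+\langle\nabla_y\Phi(\tilde x,\tilde y),y^+-\tilde y\rangle-\tfrac1{2\sigma}\|y^+-y\|^2.
\end{aligned}\tag{6}$$

The next lemma is the usual one-step estimate [12], with its primal and dual halves kept apart.

**Lemma 1.** *Let $g$ be $\gamma$-strongly convex with $\gamma\ge0$.*

*(i) For all $\tau,\sigma>0$, $u\in X$ and $v\in Y$,*
$$2\tau\big(c^x-\mathcal L(u,\tilde y)\big)\le\|u-x\|^2-(1+\gamma\tau)\|u-x^+\|^2,\tag{7}$$
$$2\sigma\big(\mathcal L(\tilde x,v)-c^y\big)\le\|v-y\|^2-\|v-y^+\|^2.\tag{8}$$

*(ii) If (4) holds for the two points $(x,y)$ and $(\tilde x,\tilde y)$, and*
$$\tau L_{xx}+\sqrt{\tau\sigma}\,L_{xy}+\sigma L_{yy}\le1,\tag{9}$$
*then $c^x\ge c^y$.*

*Proof.* (i) The function
$$u\mapsto g(u)+\Phi(\tilde x,\tilde y)+\langle\nabla_x\Phi(\tilde x,\tilde y),u-\tilde x\rangle-f^*(\tilde y)+\tfrac1{2\tau}\|u-x\|^2$$
is $(\gamma+1/\tau)$-strongly convex and attains its minimum $c^x$ at $x^+$. By convexity of $\Phi(\cdot,\tilde y)$, it is at most $\mathcal L(u,\tilde y)+\frac1{2\tau}\|u-x\|^2$. This gives (7). The proof of (8) is symmetric.

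(ii) Put $\theta_x=\nabla_x\Phi(\tilde x,\tilde y)-\nabla_x\Phi(x,y)$, and define $\theta_y$ in the same way. Strong convexity of the subproblem that defines $\tilde x$ gives
$$g(x^+)-g(\tilde x)+\langle\nabla_x\Phi(x,y),x^+-\tilde x\rangle+\frac{\|x^+-x\|^2}{2\tau}\ge\frac{\|\tilde x-x\|^2+\|x^+-\tilde x\|^2}{2\tau}.$$
Moreover, $\langle\theta_x,x^+-\tilde x\rangle\ge-\frac\tau2\|\theta_x\|^2-\frac1{2\tau}\|x^+-\tilde x\|^2$. Adding these two inequalities, and arguing symmetrically in $y$, we obtain
$$c^x\ge\mathcal L(\tilde x,\tilde y)+\frac{\|\tilde x-x\|^2}{2\tau}-\frac\tau2\|\theta_x\|^2,\qquad
c^y\le\mathcal L(\tilde x,\tilde y)-\frac{\|\tilde y-y\|^2}{2\sigma}+\frac\sigma2\|\theta_y\|^2.$$
By (4), the following holds componentwise:
$$\begin{pmatrix}\sqrt\tau\,\|\theta_x\|\\ \sqrt\sigma\,\|\theta_y\|\end{pmatrix}\le
\begin{pmatrix}\tau L_{xx}&\sqrt{\tau\sigma}L_{xy}\\ \sqrt{\tau\sigma}L_{xy}&\sigma L_{yy}\end{pmatrix}
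\begin{pmatrix}\|\tilde x-x\|/\sqrt\tau\\ \|\tilde y-y\|/\sqrt\sigma\end{pmatrix}.$$
The matrix is symmetric and nonnegative. By (9) its row sums are at most $1$, so its norm is at most $1$. Hence $\tau\|\theta_x\|^2+\sigma\|\theta_y\|^2\le\|\tilde x-x\|^2/\tau+\|\tilde y-y\|^2/\sigma$, and $c^x\ge c^y$. ∎

**Remark 1.** The extragradient method moves to $(x^+,y^+)$ after every trial. Suppose that (4) holds on all of $X\times Y$ and that (9) holds. Divide (7) by $2\tau$ and (8) by $2\sigma$, add them, and use $c^x\ge c^y$. Summing over $N$ iterations shows that the average of the points $(\tilde x,\tilde y)$ satisfies
$$G_{R,S}\le\frac{R^2/\tau+S^2/\sigma}{2N}.$$
With $\sigma=\beta\tau$ and equality in (9), this is (2).

## 3 The Proposed Algorithm and Complexity Analysis

Adding (7) and (8) eliminates the model values, and it ties the two distances together through $\beta$. We never add them. Instead, we compare each model value with a level $\ell$.

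> **Algorithm 1** (PDA-V: primal-dual algorithm with value balancing)
>
> **Initialization.** Choose a level $\ell\in\mathbb R$, a factor $\kappa>1$, step sizes $\tau_0,\sigma_0>0$ and $(x_0,y_0)\in X\times Y$.
>
> **Main iteration** ($n=1,2,\dots$).
>
> *Step 1.* Perform the trial (5)–(6) at $(x_{n-1},y_{n-1})$ with step sizes $(\tau_{n-1},\sigma_{n-1})$. Denote the results by $\tilde x_n,\tilde y_n,x_n^+,y_n^+,c_n^x,c_n^y$.
>
> *Step 2 (primal step).* If $c_n^x\ge\ell$, set $x_n=x_n^+$ and $\tau_n=\kappa\tau_{n-1}$.
>
> *Step 3 (dual step).* If $c_n^y\le\ell$, set $y_n=y_n^+$ and $\sigma_n=\kappa\sigma_{n-1}$.
>
> *Step 4 (null step).* If $c_n^x<\ell<c_n^y$, set $\tau_n=\tau_{n-1}/\kappa$ and $\sigma_n=\sigma_{n-1}/\kappa$.
>
> Each of $x_n,y_n,\tau_n,\sigma_n$ that has not been assigned keeps its previous value.

Let $I_N^x$ and $I_N^y$ be the sets of iterations $n\le N$ with a primal step and a dual step, respectively. Put
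$$t_N=\sum_{n\in I_N^x}\tau_{n-1},\qquad s_N=\sum_{n\in I_N^y}\sigma_{n-1}.$$
The outputs are the convex combinations
$$\hat x_N=\frac1{s_N}\sum_{n\in I_N^y}\sigma_{n-1}\tilde x_n,\qquad
\hat y_N=\frac1{t_N}\sum_{n\in I_N^x}\tau_{n-1}\tilde y_n.\tag{10}$$
An empty average is replaced by $x_0$ or $y_0$. Note that the primal output averages over the *dual* steps.

**Remark 2.** With $\kappa=1.25$, a primal step multiplies $\beta=\sigma/\tau$ by $0.8$ and a dual step multiplies it by $1.25$, as in the experiments of [1]. Here the ratio has no bounds and its adjustments never die out. Null steps play the role of the linesearch, and each counts as an iteration. Every iteration needs at most two evaluations of $\nabla\Phi$.

The algorithm is symmetric. Applying it to $\min_y\max_x(-\mathcal L)$ with level $-\ell$, and with the initial step sizes exchanged, generates the same points.

### 3.1 Fundamental Properties of PDA-V

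Assumptions 1–3 are in force throughout Sections 3 and 4.

**Lemma 2.** *(i) For every level $\ell$ and every $N$ with $s_N>0$,*
$$\mathcal L(\hat x_N,v)\le\ell+\frac{\|v-y_0\|^2}{2s_N}\qquad\text{for all }v\in Y.\tag{11}$$

*(ii) Let $\ell=v^*+\eta$ with $\eta>0$, and let $(x^*,y^*)$ be a saddle point. Then, for every $n$,*
$$\|x_n-x^*\|^2+2\eta t_n\le\|x_0-x^*\|^2,\qquad
\|y_n-y^*\|^2\le\|y_0-y^*\|^2+2\eta s_n.\tag{12}$$

*Proof.* At a dual step, (8) and $c_n^y\le\ell$ give
$$2\sigma_{n-1}\big(\mathcal L(\tilde x_n,v)-\ell\big)\le\|v-y_{n-1}\|^2-\|v-y_n\|^2.$$
The variable $y$ changes only at dual steps, so these inequalities telescope. Convexity of $\mathcal L(\cdot,v)$ then gives (11). Taking $v=y^*$ and using $\mathcal L(\tilde x_n,y^*)\ge v^*$ gives the second bound in (12).

At a primal step, we use (7) with $u=x^*$. Since $c_n^x\ge\ell$ and $\mathcal L(x^*,\tilde y_n)\le v^*$,
$$(1+\gamma\tau_{n-1})\|x_n-x^*\|^2+2\eta\tau_{n-1}\le\|x_{n-1}-x^*\|^2.\tag{13}$$
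With $\gamma=0$, these inequalities telescope to the first bound in (12). ∎

Thus the total length $t_n$ of the primal steps is bounded in terms of the primal distance alone, and every dual step improves the bound (11). It remains to show that the algorithm cannot waste many iterations on short steps and null steps.

For $\tau_*,\sigma_*>0$, define
$$\Gamma(\tau_*,\sigma_*)=2\Big|\log_\kappa\frac{\tau_0}{\tau_*}\Big|+2\Big|\log_\kappa\frac{\sigma_0}{\sigma_*}\Big|+4.$$
Relative to $(\tau_*,\sigma_*)$, call a primal step *long* if $\tau_{n-1}>\tau_*/\kappa$, and call a dual step *long* if $\sigma_{n-1}>\sigma_*/\kappa$. All other primal and dual steps are *short*.

**Lemma 3.** *Suppose that no iteration $n\le N$ with $\tau_{n-1}\le\tau_*$ and $\sigma_{n-1}\le\sigma_*$ is a null step. Let $M$ be the total number of long primal steps and long dual steps in the first $N$ iterations. Then*
$$N\le3M+\Gamma(\tau_*,\sigma_*).$$

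*Proof.* Let $\bar\tau$ be the largest number of the form $\tau_0\kappa^k$, $k\in\mathbb Z$, that does not exceed $\tau_*$. Define $\bar\sigma$ in the same way. Then
$$i_n=\log_\kappa(\tau_n/\bar\tau),\qquad j_n=\log_\kappa(\sigma_n/\bar\sigma)$$
are integers. Let $\omega(i)=\max\{2i,-i\}$, and consider the potential $E_n=\omega(i_n)+\omega(j_n)\ge0$. We have $E_0\le\Gamma(\tau_*,\sigma_*)$. The potential changes as follows.

- A short step raises an index that is at most $-1$. It lowers the potential by $1$.
- A long step raises an index that is at least $0$. It raises the potential by $2$.
- A null step lowers both indices, and by hypothesis one of them is at least $1$. The term of that index drops by $2$, and the other term rises by at most $1$.

Every iteration contains at least one step. Therefore $E_n-E_{n-1}\le-1+3M_n$, where $M_n\in\{0,1,2\}$ is the number of long steps in iteration $n$. Summation gives $0\le E_N\le E_0-N+3M$. ∎

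From now on, $(R,S)$ are admissible radii with saddle point $(x^*,y^*)$. The constants $L_{xx},L_{xy},L_{yy}$ are those of (4) on
$$U=X\cap B(x_0,4R),\qquad V=Y\cap B(y_0,4S),$$
and $T=T(R,S)$ is defined by (3).

**Lemma 4.** *Consider a trial at $(x,y)$ with $\|x-x^*\|\le R$ and $\|y-y^*\|\le\sqrt2S$. If $\tau\le R^2/T$, then $\tilde x\in U$. If $\sigma\le S^2/T$, then $\tilde y\in V$. If both conditions hold, then $c^x\ge c^y$.*

*Proof.* The points $(x,y)$ and $(x^*,y^*)$ lie in $U\times V$. The optimality conditions give $x^*=\operatorname{Prox}_{\tau g}(x^*-\tau\nabla_x\Phi(x^*,y^*))$, and proximal operators are nonexpansive. Hence, if $\tau\le R^2/T$,
$$\|\tilde x-x^*\|\le R+\frac{R^2}{T}\big(L_{xx}R+\sqrt2L_{xy}S\big)\le(1+\sqrt2)R\le3R.$$
In the same way, if $\sigma\le S^2/T$,
$$\|\tilde y-y^*\|\le\sqrt2S+\frac{S^2}{T}\big(L_{xy}R+\sqrt2L_{yy}S\big)\le2\sqrt2S\le3S.$$
This proves the first two claims. The step sizes $R^2/T$ and $S^2/T$ satisfy (9) with equality, so the last claim follows from Lemma 1(ii). ∎

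### 3.2 Attaining the Tuned Complexity

**Theorem 1.** *Under Assumptions 1–3, run Algorithm 1 with $\ell\ne v^*$, and put $\eta=|\ell-v^*|$. For all admissible radii $(R,S)$ and all*
$$N>\frac{3\kappa\,T(R,S)}{\eta}+\Gamma\Big(\frac{R^2}{T},\frac{S^2}{T}\Big),\tag{14}$$
*the following hold.*

*(i) If $\ell>v^*$, then $P_S(\hat x_N)\le v^*+2\eta$.*

*(ii) If $\ell<v^*$, then $Q_R(\hat y_N)\ge v^*-2\eta$.*

*Proof.* By the symmetry in Remark 2, it suffices to prove (i). By (11), it is enough to show that $s_N\ge S^2/(2\eta)$. Suppose instead that $s_N<S^2/(2\eta)$.

By (12), every $n\le N$ satisfies $\|x_n-x^*\|\le R$ and $\|y_n-y^*\|\le\sqrt2S$. Put $\tau_*=R^2/T$ and $\sigma_*=S^2/T$. A null step requires $c_n^x<c_n^y$, so Lemma 4 shows that the hypothesis of Lemma 3 holds.

Again by (12), $t_N\le R^2/(2\eta)$. The number of long primal steps is therefore at most
$$\frac{\kappa t_N}{\tau_*}\le\frac{\kappa T}{2\eta}.$$
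The number of long dual steps is at most $\kappa s_N/\sigma_*\le\kappa T/(2\eta)$. Lemma 3 now gives $N\le3\kappa T/\eta+\Gamma(\tau_*,\sigma_*)$, which contradicts (14). ∎

**Corollary 1.** *Under Assumptions 1–3, let $|\hat v-v^*|\le\varepsilon/8$. Take $\hat x_N$ from a run of Algorithm 1 with level $\hat v+\varepsilon/4$, and $\hat y_N$ from a run with level $\hat v-\varepsilon/4$. Then $G_{R,S}(\hat x_N,\hat y_N)\le\varepsilon$ for all admissible radii $(R,S)$ and all*
$$N>\frac{24\kappa\,T(R,S)}{\varepsilon}+\Gamma\Big(\frac{R^2}{T},\frac{S^2}{T}\Big).$$

*Proof.* The two levels lie on opposite sides of $v^*$. Their distances from $v^*$ are at least $\varepsilon/8$ and sum to $\varepsilon/2$. Apply both parts of Theorem 1. ∎

**Remark 3.** The radii occur only in the analysis, so the same runs serve all admissible pairs at once. Poor initial step sizes cost only the additive logarithm $\Gamma$. Trials with large step sizes may leave $U\times V$, but the size of the Lipschitz constants outside that set does not affect the bound.

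**Remark 4.** Consider $\min\{g(x)+h(x):H(x)\le0\}$ with $y_0=0$. Then
$$P_S(x)=g(x)+h(x)+S\|H(x)_+\|.$$
For $x\in X$ we also have $g(x)+h(x)\ge v^*-\|y^*\|\,\|H(x)_+\|$. Hence, for $S\ge2\|y^*\|$, Theorem 1(i) gives
$$|g(\hat x_N)+h(\hat x_N)-v^*|\le2\eta,\qquad\|H(\hat x_N)_+\|\le4\eta/S.$$
A single run suffices here, and it needs no bound on the multiplier.

## 4 Acceleration for Strongly Convex Problems

The accelerated algorithms of [1, 2, 3] increase $\beta$ by a formula that contains the modulus of strong convexity. Algorithm 1 accelerates without such a formula.

In addition to the constants on $U\times V$, we assume in this section that for all $x,x'\in U$ and all $y,y'\in Y$,
$$\begin{aligned}
\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x,y')\|&\le L_{xy}\|y-y'\|,\\
\|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')\|&\le L_{xy}\|x-x'\|+L_{yy}\|y-y'\|.
\end{aligned}\tag{15}$$
This holds when $\nabla\Phi$ is globally Lipschitz. It also holds, with $L_{yy}=0$, when $\Phi(x,y)=h(x)+\langle H(x),y\rangle$ and $\|H'\|\le L_{xy}$ on $U$.

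**Theorem 2.** *Suppose that Assumptions 1–3 and (15) hold, and that $g$ is $\gamma$-strongly convex with $\gamma>0$. Run Algorithm 1 with $\ell=v^*+\eta$, where $\eta>0$. For admissible radii $(R,S)$, put*
$$\Lambda=\ln\Big(1+\frac{\gamma R^2}{2\eta}\Big),\qquad R_\gamma=\sqrt{\frac{\eta\Lambda}{\gamma}},\qquad T_\gamma=L_{xx}R_\gamma^2+L_{xy}R_\gamma S+L_{yy}S^2.$$
*Then $P_S(\hat x_N)\le v^*+2\eta$ and $\|\hat x_N-x^*\|^2\le4\eta/\gamma$ for all*
$$N>\frac{9\kappa}{2}\left(\frac{L_{xx}\Lambda}{\gamma}+L_{xy}S\sqrt{\frac{\Lambda}{\gamma\eta}}+\frac{L_{yy}S^2}{\eta}\right)+3\Lambda+\Gamma\Big(\frac{R_\gamma^2}{T_\gamma},\frac{S^2}{T_\gamma}\Big).\tag{16}$$

*Proof.* As before, suppose that $s_N<S^2/(2\eta)$. Then $\|x_n-x^*\|\le R$ and $\|y_n-y^*\|\le\sqrt2S$ for $n\le N$. Put $\tau_*=R_\gamma^2/T_\gamma$ and $\sigma_*=S^2/T_\gamma$. These step sizes satisfy (9) with equality.

We first check the hypothesis of Lemma 3. We have $R_\gamma\le R$, and the function $r\mapsto r^2/T(r,S)$ is increasing when the three constants are held fixed. Hence $\tau_*\le R^2/T$, and by Lemma 4 every trial with $\tau\le\tau_*$ has $\tilde x\in U$.

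For such a trial, split $\nabla_x\Phi(\tilde x,\tilde y)-\nabla_x\Phi(x,y)$ at the point $(\tilde x,y)$. Use (15) for the change in $y$, and (4) on $U\times V$ for the change in $x$. This gives the first line of (4) for the points $(x,y)$ and $(\tilde x,\tilde y)$. The second line is part of (15). By Lemma 1(ii), no null step occurs with $\tau\le\tau_*$ and $\sigma\le\sigma_*$.

Next we count the long steps. Inequality (13) can be rewritten as
$$(1+\gamma\tau_{n-1})\Big(\|x_n-x^*\|^2+\frac{2\eta}\gamma\Big)\le\|x_{n-1}-x^*\|^2+\frac{2\eta}\gamma.$$
Multiplying over the primal steps gives $\sum_{n\in I_N^x}\ln(1+\gamma\tau_{n-1})\le\Lambda$. Since $\ln(1+z)\ge z/(1+z)$ for $z\ge0$, the number of long primal steps is at most
$$\Lambda\Big(1+\frac{\kappa}{\gamma\tau_*}\Big)=\Lambda+\frac{\kappa T_\gamma}{\eta}.$$
The number of long dual steps is at most $\kappa T_\gamma/(2\eta)$. Lemma 3 gives
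$$N\le\frac{9\kappa T_\gamma}{2\eta}+3\Lambda+\Gamma(\tau_*,\sigma_*).$$
The expression in large parentheses in (16) equals $T_\gamma/\eta$, so this contradicts (16).

Hence $s_N\ge S^2/(2\eta)$, and (11) gives the bound on $P_S(\hat x_N)$. The distance bound follows from
$$P_S(\hat x_N)\ge\mathcal L(\hat x_N,y^*)\ge v^*+\tfrac\gamma2\|\hat x_N-x^*\|^2.\qquad∎$$

For $L_{yy}=0$, the leading term of (16) is of order $\sqrt{\ln(1/\eta)/\eta}$. This is the complexity that corresponds to an $O(1/N^2)$ rate, up to the square root of a logarithm.

## 5 The Exact Cost of Tuning the Ratio

We now ask how accurately the value must be known, and what is possible without it.

### 5.1 The Oracle Model

Fix $L,D,\varepsilon>0$, $\rho\ge1$ and $\delta\in[0,\infty]$. An *instance* consists of the following.

- A problem (1), in any dimensions, with $\Phi(x,y)=\langle Kx,y\rangle$, $\|K\|\le L$ and starting point $(x_0,y_0)=(0,0)\in X\times Y$.
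- Admissible radii $R,S$ with $RS=D^2$ and $1/\rho\le S/R\le\rho$.
- A number $\hat v$ with $|\hat v-v^*|\le\delta$.

A *method* is given $L,D,\varepsilon,\rho,\delta,\hat v$, the dimensions, and complete descriptions of $g$ and $f^*$. It is not given $K$, $R$ or $S$. It submits queries $(x_i,y_i)$ and receives $(Kx_i,K^\top y_i)$. Each query may be any deterministic function of the data and the earlier answers.

The *cost* of a method on an instance is the first index $i$ with $G_{R,S}(x_i,y_i)\le\varepsilon$. A candidate output is thus charged one query, and the method need not recognize its own success. This is how algorithms are compared when an external accuracy test stops them. A lower bound in this model also applies to methods that must stop by themselves.

Let $\mathcal N$ be the smallest worst-case cost over all methods.

### 5.2 A Resisting Oracle

Our hard problems have $m$ distinguished coordinates, one for each candidate scale of the ratio. A query may involve all of them at once, so we must rule out any gain from treating them together. The next lemma does this. It assigns a weight $\zeta_k$ to each coordinate, and each query adds at most $3$ to the total weight.

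**Lemma 5.** *Let $\lambda>0$, let $m\ge1$ and $N\ge0$ be integers, and put $d=m+4N+1$. Fix a method and its data on $\mathbb R^d\times\mathbb R^d$. There exist a matrix $K_0$ with $\|K_0\|\le2\lambda$, vectors $a_1,\dots,a_m,b_1,\dots,b_m$, and a unit vector $w$ with the following properties. Here $(x_i,y_i)$, $i\le N$, are the queries made when the oracle uses $K_0$.*

*(i) $K_0w=K_0^\top w=0$, and $w$ is orthogonal to all $x_i,y_i$ with $i\le N$ and all $a_k,b_k,e_k$ with $k\le m$.*

*(ii) For $i\le N$ and $k,l\le m$,*
$$\langle a_k,e_l\rangle=\langle e_k,e_l\rangle,\qquad\langle K_0a_k,y_i\rangle=0,\qquad\langle K_0x_i,b_k\rangle=\lambda x_i^{(k)}.$$

*(iii) The nonnegative numbers $\zeta_k=\|a_k\|^2-1+\|b_k\|^2$ satisfy $\sum_{k}\zeta_k\le3N$.*

*Proof.* We build a linear isometry $A$ from a subspace $E$ onto a subspace $F$ while the method runs. Initially $E=F=\{0\}$, $a_k=e_k$ and $b_k=0$.

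Let $W$ be the span of $e_1,\dots,e_m$, of all queries submitted so far, and of all vectors called fresh so far. A *fresh* vector is a unit vector orthogonal to the current $W$. The subspaces $E,F$ and the vectors $a_k,b_k$ always lie in $W$.

*Answering a query.* Given $(x_i,y_i)$, we add both vectors to $W$ and make up to two extensions.

- *Forward extension.* If $x_i\notin E$, let $u$ be the normalized component of $x_i$ orthogonal to $E$, and take a fresh $z$. Add $u$ to $E$ and $z$ to $F$, set $Au=z$, and update
$$a_k\leftarrow a_k+\langle u,a_k\rangle z,\qquad b_k\leftarrow b_k+\langle u,b_k-e_k\rangle z.$$
- *Backward extension.* If now $y_i\notin F$, let $u$ be the normalized component of $y_i$ orthogonal to $F$, and take a fresh $z$. Add $z$ to $E$ and $u$ to $F$, set $Az=u$, and update
$$a_k\leftarrow a_k+\langle u,a_k\rangle z.$$

We answer with $\lambda(x_i-Ax_i)$ and $\lambda(y_i-A^{-1}y_i)$. Each query raises $\dim W$ by at most $4$, so fresh vectors are always available.

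*Invariants.* For $\xi\in\mathbb R^m$ write $a(\xi)=\sum_k\xi_ka_k$, and define $b(\xi)$ and $e(\xi)$ in the same way. We claim that at all times
$$b_k\in F,\qquad\langle Ax,a_k\rangle=\langle x,a_k\rangle,\qquad\langle Ax,b_k\rangle=\langle x,b_k-e_k\rangle\qquad(x\in E),\tag{17}$$
$$\operatorname{dist}(a(\xi),E)=\operatorname{dist}(a(\xi),F)=\operatorname{dist}(b(\xi)-e(\xi),E)=\|\xi\|.\tag{18}$$
Both statements hold initially.

An extension changes $a_k$ and $b_k$ only along $z$, which is orthogonal to the old $W$. So the identities in (17) persist on the old $E$. On the new direction of $E$ they hold by the choice of the coefficients of $z$. In a backward extension we also use $\langle u,b_k\rangle=0=\langle z,b_k-e_k\rangle$, which holds because $b_k\in F$ and $u\perp F$. The inclusion $b_k\in F$ persists, since a forward extension adds $z$ to $F$.

For (18), consider one of the three distances. If its subspace gains $z$, the distance is unchanged, because the vector moves only along $z$. If its subspace gains $u$, then the component of the vector along $u$ no longer contributes. It is replaced by a component of the same size along $z$, which is orthogonal to the enlarged subspace. The distance is again unchanged. This proves the claim.

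*Growth of the weights.* In a forward extension, $u\perp E$. Hence (18) gives
$$\sum_k\langle u,a_k\rangle^2=\max_{\|\xi\|=1}\langle u,a(\xi)\rangle^2\le1,$$
and likewise $\sum_k\langle u,b_k-e_k\rangle^2\le1$. So $\sum_k\zeta_k$ grows by at most $2$. In a backward extension, $u\perp F$, and the same argument shows that it grows by at most $1$. Each $\zeta_k$ starts at $0$ and never decreases. This proves (iii).

*The matrix.* After $N$ queries, extend $A$ by zero on $E^\perp$. Then $\|A\|\le1$ and $A^\top=A^{-1}$ on $F$. Let $\Pi$ be the orthogonal projector onto $W$, and set
$$K_0=\lambda(\Pi-A).$$
This matrix has norm at most $2\lambda$ and reproduces all the answers. Since $\dim W<d$, there is a unit vector $w\perp W$, and (i) follows.

The first identity in (ii) holds because only fresh vectors were added to $a_k=e_k$. The other two follow from (17), since $x_i\in E$ and $y_i\in F=A(E)$. ∎

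### 5.3 Matching Upper and Lower Bounds

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that, whenever $LD^2/\varepsilon\ge\max\{2304,\log_2\rho\}$,*
$$C_1\le\frac{\mathcal N}{\dfrac{LD^2}{\varepsilon}\Big(1+\min\Big\{\dfrac\delta\varepsilon,\log_2\rho\Big\}\Big)}\le C_2.$$
*The lower bound is already attained by convex quadratic programs with linear equality constraints.*

*Proof of the upper bound.* Here $L_{xx}=L_{yy}=0$, $L_{xy}=L$ and $T(R,S)=LD^2$. We use whichever of the following two grids gives the smaller bound.

*A grid of ratios.* For each integer $k$ with $|k|\le\lceil\log_4\rho\rceil$, run the extragradient method with $\tau=4^{-k}/L$ and $\sigma=4^k/L$ for $\lceil5LD^2/(4\varepsilon)\rceil$ iterations. Then query its average. For some $k$, the number $4^k$ is within a factor $2$ of $S/R$. By Remark 1, that run has gap at most $\varepsilon$. There are at most $\log_2\rho+3$ runs, so the cost is $O((1+\log_2\rho)LD^2/\varepsilon)$.

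*A grid of levels* (for $\delta<\infty$). One of the numbers $\hat v+k\varepsilon/4$ with $|k|\le\lceil4\delta/\varepsilon\rceil$ is within $\varepsilon/8$ of $v^*$. Use each of them as the estimate in Corollary 1, with $\kappa=2$ and $\tau_0=\sigma_0=1/L$, and query the resulting pair. For the correct estimate, any number of iterations larger than
$$48LD^2/\varepsilon+4\log_2\rho+4$$
suffices. This quantity is $O(LD^2/\varepsilon)$ by hypothesis. There are at most $8\delta/\varepsilon+3$ estimates, so the cost is $O((1+\delta/\varepsilon)LD^2/\varepsilon)$.

*Proof of the lower bound.* Set
$$m=1+\big\lfloor\min\{\delta/\varepsilon,\log_4\rho\}\big\rfloor,\qquad\lambda=\frac L9,\qquad\nu=\frac{LD^2}{2304\,\varepsilon}\ge1.$$
Fix a method and a nonnegative integer $N<m\nu/5$. We construct an instance on which none of the first $N$ queries is accurate.

*Step 1: the data.* For $k=1,\dots,m$, define
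$$R_k=4^{(m+1)/2-k}D,\qquad S_k=4^{k-(m+1)/2}D,$$
and define $h_k,\mu_k>0$ by
$$h_k=\frac{R_k}{8\sqrt\nu},\qquad\mu_kh_k=\frac{\lambda S_k}{8\sqrt\nu}.$$
Then $R_kS_k=D^2$. Also $S_k/R_k\in[1/\rho,\rho]$, because $4^{m-1}\le\rho$. Moreover,
$$\frac{\mu_kh_k^2}{2}=\frac{\lambda D^2}{128\,\nu}=2\varepsilon.\tag{19}$$
In dimension $d=m+4N+1$, we give the method
$$g(x)=\sum_{k=1}^m\frac{\mu_k}2\big(x^{(k)}-h_k\big)^2,\qquad f^*=0,\qquad\hat v=(m-1)\varepsilon.$$
The problem is thus to minimize $g(x)$ subject to $Kx=0$. Apply Lemma 5 to these data.

*Step 2: a neglected scale.* For fixed $k$, the number of indices $j$ with $\zeta_k>\nu4^{|k-j|}$ is at most
$$\sum_{j\in\mathbb Z}\frac{\zeta_k}{\nu}\,4^{-|k-j|}=\frac{5\zeta_k}{3\nu}.$$
Summing over $k$ and using Lemma 5(iii) gives at most $5N/\nu<m$ such indices in total. Hence some $j\in\{1,\dots,m\}$ satisfies $\zeta_k\le\nu4^{|k-j|}$ for all $k$. Since $\nu\ge1$, this implies
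$$\|a_k\|\le\sqrt{2\nu}\;2^{|k-j|},\qquad\|b_k\|\le\sqrt\nu\;2^{|k-j|}\qquad(k\le m).\tag{20}$$

*Step 3: a saddle point at that scale.* Put
$$a=\sum_{k\ge j}h_ka_k,\qquad b=\frac1\lambda\sum_{k<j}\mu_kh_kb_k,\qquad c=\sum_{k<j}\mu_kh_ke_k,$$
and let $\alpha=R_j/\sqrt8$ and $\alpha'=S_j/\sqrt8$. By (20),
$$\|a\|\le\frac{\sqrt2R_j}8\sum_{r\ge0}2^{-r}=\alpha,\qquad
\|b\|\le\frac{S_j}8\sum_{r\ge1}2^{-r}\le\alpha',\qquad
\|c\|\le\frac{\lambda S_j}{8}\sum_{r\ge1}4^{-r}\le\lambda\alpha'.$$
Lemma 5(ii) gives, for $i\le N$,
$$\nabla g(a)=-c,\qquad\langle c,a\rangle=0,\qquad\langle K_0a,y_i\rangle=0,\qquad\langle K_0x_i,b\rangle=\langle c,x_i\rangle.\tag{21}$$
Define
$$K=\Big(I-\frac{wb^\top}{\alpha'}\Big)K_0\Big(I-\frac{aw^\top}{\alpha}\Big)+\frac{wc^\top}{\alpha'},\qquad x^*=a+\alpha w,\qquad y^*=b+\alpha'w.$$
Then $\|K\|\le2\cdot2\lambda\cdot2+\lambda=L$. By Lemma 5(i) and (21),
$$Kx_i=K_0x_i+\frac{\langle c,x_i\rangle-\langle b,K_0x_i\rangle}{\alpha'}\,w=K_0x_i,$$
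$$K^\top y_i=K_0^\top y_i-\frac{\langle K_0a,y_i\rangle}{\alpha}\,w=K_0^\top y_i.$$
So the method makes the same first $N$ queries when the oracle uses $K$.

Next, $(I-aw^\top/\alpha)x^*=\alpha w$ and $(I-bw^\top/\alpha')y^*=\alpha'w$. Both $K_0$ and $K_0^\top$ annihilate $w$. Together with (21), this yields
$$Kx^*=0,\qquad K^\top y^*=c=-\nabla g(x^*).$$
Thus $(x^*,y^*)$ is a saddle point. It satisfies
$$\|x^*\|\le\sqrt2\,\alpha=R_j/2,\qquad\|y^*\|\le\sqrt2\,\alpha'=S_j/2.$$
By (19), $v^*=g(x^*)=2(j-1)\varepsilon$. Hence $|\hat v-v^*|\le(m-1)\varepsilon\le\delta$, and we have an instance with radii $(R_j,S_j)$.

*Step 4: no query is accurate.* Let $(x,y)$ be one of the first $N$ queries. We have $P_{S_j}(x)=g(x)+S_j\|Kx\|$ and $Q_{R_j}(y)\le v^*$. Expand $g$ at $x^*$, keep only the $j$-th quadratic term, and use $\nabla g(x^*)=-K^\top y^*$ and $Kx^*=0$. This gives
$$g(x)-v^*\ge-\langle y^*,Kx\rangle+\frac{\mu_j}2\big(x^{(j)}-h_j\big)^2.$$
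By Lemma 5(ii) and (20),
$$\lambda|x^{(j)}|=|\langle Kx,b_j\rangle|\le\sqrt\nu\,\|Kx\|.$$
Since $\|y^*\|\le S_j/2$, we conclude that
$$\begin{aligned}
G_{R_j,S_j}(x,y)&\ge\frac{S_j}2\|Kx\|+\frac{\mu_j}2\big(x^{(j)}-h_j\big)^2\\
&\ge4\mu_jh_j|x^{(j)}|+\frac{\mu_j}2\big(x^{(j)}-h_j\big)^2\\
&\ge\frac{\mu_jh_j^2}2=2\varepsilon.
\end{aligned}$$

Therefore $\mathcal N\ge m\nu/5$. Finally, $m\ge\frac13\big(1+\min\{\delta/\varepsilon,\log_2\rho\}\big)$, which completes the proof. ∎

**Remark 5.** For $\delta=\infty$, Theorem 3 says that no deterministic rule for adapting $\beta$ improves on a grid search by more than a constant factor in the worst case. This covers rules based on residuals, on distances and on observed rates. The overhead stays bounded as $\rho$ grows if and only if $\delta=O(\varepsilon)$, so the accuracy required in Corollary 1 has the right order.

For $\delta\le\varepsilon/8$, no external test is needed to select among candidates. Every sufficiently late output in Corollary 1 is accurate.

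## 6 Conclusion

Comparing the primal and dual model values with a level gives a multiplicative rule for the step size ratio that attains the tuned complexity. The guarantee holds for general convex-concave problems with a saddle point and locally Lipschitz gradients, provided that the optimal value is known to within a fixed fraction of the target accuracy. For bilinear problems, the cost of a less accurate value is determined up to constants: it grows linearly in $\delta/\varepsilon$ until it reaches the cost of a grid search.

The lower bound is proved for deterministic methods in high dimension, and we do not know whether it extends to randomized methods. When $L_{xx}$ or $L_{yy}$ is positive, we match the best bound (2) but do not claim optimality among all methods. Our base step is the extragradient step. It would be useful to know whether value balancing also works with the convex combination steps of [1, 2], and how it performs numerically.

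## References

[1] Z. Liu, S. Liu, J. Li, A new primal-dual algorithm with two convex combinations and linesearch for general convex-concave saddle-point problems, arXiv:2608.28993, 2026.

[2] X. Chang, J. Yang, H. Zhang, A convex combination based primal-dual algorithm with linesearch for general convex-concave saddle point problems, arXiv:2401.08211, 2024.

[3] A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011) 120–145.

[4] Y. Malitsky, T. Pock, A first-order primal-dual algorithm with linesearch, SIAM J. Optim. 28 (2018) 411–432.

[5] E. Y. Hamedani, N. S. Aybat, A primal-dual algorithm with line search for general convex-concave saddle point problems, SIAM J. Optim. 31 (2021) 1299–1329.

[6] G. Lan, T. Li, Auto-conditioned primal-dual hybrid gradient method and alternating direction method of multipliers, arXiv:2410.01979, 2024.

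[7] B. He, H. Yang, S. Wang, Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities, J. Optim. Theory Appl. 106 (2000) 337–356.

[8] T. Goldstein, M. Li, X. Yuan, Adaptive primal-dual splitting methods for statistical learning and image processing, NeurIPS, 2015.

[9] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, W. Schudy, Practical large-scale linear programming using primal-dual hybrid gradient, NeurIPS, 2021.

[10] O. Fercoq, Monitoring the convergence speed of PDHG to find better primal and dual step sizes, arXiv:2403.19202, 2024.

[11] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekon. Mat. Metody 12 (1976) 747–756.

[12] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim. 15 (2004) 229–251.

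[13] B. T. Polyak, A general method of solving extremum problems, Soviet Math. Dokl. 8 (1967) 593–597.

[14] B. T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9(3) (1969) 14–29.

[15] N. Devanathan, S. Boyd, Polyak minorant method for convex optimization, J. Optim. Theory Appl., 2024.

[16] Q. Deng, G. Lan, Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319, 2024.

[17] A. Y. Aravkin, J. V. Burke, D. Drusvyatskiy, M. P. Friedlander, S. Roy, Level-set methods for convex optimization, Math. Program. 174 (2019) 359–390.

[18] A. S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.

[19] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021) 1–35.

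[20] Y. Carmon, O. Hinder, The price of adaptivity in stochastic convex optimization, COLT, 2024; arXiv:2402.10898.
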